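# A Short Convergence Proof for a Smoothing Nonlinear Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of the convergence theorem for the smoothing nonlinear penalty algorithm of Yang, Binh, Thang and Hoa. The problem is assumed feasible, with continuous data, and the subproblems are solved globally. Every limit point of the iterates is then optimal, and the iterates are bounded if the objective is coercive. Both conclusions come from one inequality, which is read directly from the definition of the smoothing function. The proof works for every exponent $k>0$ and assumes no bound on the penalty values. Three examples, solved by hand, show the role of the hypotheses.

**Keywords:** constrained optimization; nonlinear penalty function; smoothing method; global convergence

## 1. Introduction

We are concerned with the problem

$$
(P)\qquad \min f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\quad x\in\mathbb R^n,
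$$

in which $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are continuous and the feasible set $X_0$ is nonempty.

Penalty methods replace $(P)$ by unconstrained problems. Zangwill [1] used the $l_1$ exact penalty function for this purpose. Rubinov and Yang [2] studied the nonlinear version

$$
F_\rho(x)=h(x)+\rho\,v(x),\qquad h(x)=[f(x)-c]^k,\qquad v(x)=\sum_{i=1}^m\max\{0,g_i(x)\}^k, \tag{1}
$$

with $k>0$ and $\rho>0$. Throughout, $k$ and $c$ are fixed so that $f>c$ on $X_0$ and $h$ is a continuous real function on $\mathbb R^n$. This covers the usual choice $f>c$ on $\mathbb R^n$. For integer $k$, it is enough that $f>c$ on $X_0$.

The function (1) need not be differentiable when $k\le 1$, and several smooth substitutes for such functions are available. Pinar and Zenios [3] smoothed the $l_1$ penalty of a convex program. X.Q. Yang et al. [4] treated nonlinear penalties, and Lian and Duan [5] treated lower-order penalties. Writing $\delta=\epsilon/(m\rho)$ with $\epsilon>0$, the smoothing function of Yang, Binh, Thang and Hoa [6] is

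$$
q_{\epsilon,\rho}(t)=
\begin{cases}
0, & t\le 0,\\[2pt]
\dfrac{2t^{3k}}{9\delta^2}, & 0\le t\le \delta^{1/k},\\[8pt]
t^k+\dfrac{\delta}{3}\,e^{1-t^k/\delta}-\dfrac{10\delta}{9}, & t\ge \delta^{1/k}.
\end{cases} \tag{2}
$$

Their main result [6, Theorem 3] concerns the algorithm built on (2), for continuously differentiable data. It assumes that the subproblems are solvable, that their optimal values are bounded, and that $f$ is coercive, meaning $f(x)\to+\infty$ as $\|x\|\to\infty$. It concludes that the iterates are bounded and that their limit points solve $(P)$.

The proof in [6] has separate parts for boundedness, feasibility and optimality, and the first two proceed by contradiction. The feasibility part selects a constraint that stays violated along a subsequence, locates the violation relative to the moving breakpoint $\delta^{1/k}$, and derives a different divergent bound in each of two cases. It relies on (2) being nonnegative and nondecreasing. We replace all three parts by one inequality and one passage to the limit, and neither property of (2) has to be established.

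The ingredients have earlier sources:

- Comparing a penalized minimizer with a feasible point is the classical argument for exterior penalties; see Fiacco and McCormick [7] and Nocedal and Wright [8, Theorem 17.1]. The textbook statement concerns a fixed penalty term multiplied by $\rho$, so it does not directly cover (2).
- Freezing the penalty parameter before taking the limit is a standard device for monotone epi-convergence [9, Chapter 7].
- Controlling a smoothed problem through its approximation error appears in [3]. The closest general treatment is that of Dolgopolik [10, Section 5], which unifies many convergence theorems for smoothed penalties. His later universal theorem [11] also yields optimality of limit points, but it takes asymptotic feasibility as a hypothesis.
- Our Lemma 1 is one half of [6, Lemma 2]. It is obtained there by differentiating an auxiliary function, and it is not used in the convergence proof.

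Our contribution is therefore a simplification rather than a new convergence principle. We observe that this half of the estimate needs no calculus and that it alone carries the whole theorem. No cited result is used in our proofs.

Section 2 proves the inequality and recovers the approximation theorems of [6]. Section 3 recalls the algorithm and proves the main result, Theorem 2, whose proof depends only on Lemma 1. Section 4 contains the examples, and Section 5 concludes.

## 2. Smoothing Nonlinear Penalty Functions

The smoothed penalty problem is

$$
(NP_{\epsilon,\rho})\qquad \min_{x\in\mathbb R^n}\ F_{\epsilon,\rho}(x)=h(x)+\rho\sum_{i=1}^m q_{\epsilon,\rho}(g_i(x)).
$$

As in the proofs of [6], an optimal solution always means a global minimizer. By definition, $v$ is continuous, nonnegative, and zero exactly on $X_0$. On $X_0$ we have $F_{\epsilon,\rho}=h$, and $h$ is a strictly increasing function of $f$. Hence the optimal solutions of $(P)$ are the minimizers of $h$ over $X_0$.

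**Lemma 1.** *For all $x\in\mathbb R^n$ and $\epsilon,\rho>0$,*

$$
h(x)+\rho\,v(x)\le F_{\epsilon,\rho}(x)+\frac{10\epsilon}{9}. \tag{3}
$$

**Proof.** For every real $t$,

$$
\max\{0,t\}^k\le q_{\epsilon,\rho}(t)+\frac{10\delta}{9}.
$$

Indeed, on the first two branches of (2), the left side is at most $\delta$ and the right side is at least $10\delta/9$. On the third, the right side is $t^k$ plus a positive term. Put $t=g_i(x)$, sum over $i$, multiply by $\rho$ and add $h(x)$. Since $m\rho\delta=\epsilon$, this gives (3). ☐

The next result is not needed for convergence. It is included to show that the other theorems of [6] are just as direct.

**Theorem 1.** *Let $x_{\epsilon,\rho}$ be an optimal solution of $(NP_{\epsilon,\rho})$.*

*(i) If $x_\rho$ minimizes $F_\rho$ over $\mathbb R^n$, then $0\le F_\rho(x_\rho)-F_{\epsilon,\rho}(x_{\epsilon,\rho})\le 10\epsilon/9$.*

*(ii) If $x_{\epsilon,\rho}\in X_0$, then $x_{\epsilon,\rho}$ is an optimal solution of $(P)$.*

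**Proof.** (i) The second branch of (2) is at most $2t^k/9$, and the third is at most $t^k+\delta/3-10\delta/9$. Hence $q_{\epsilon,\rho}(t)\le\max\{0,t\}^k$ for all $t$. Together with Lemma 1, this gives

$$
F_{\epsilon,\rho}\le F_\rho\le F_{\epsilon,\rho}+\frac{10\epsilon}{9}.
$$

Now take minima over $\mathbb R^n$.

(ii) For every $y\in X_0$, we have $h(x_{\epsilon,\rho})=F_{\epsilon,\rho}(x_{\epsilon,\rho})\le F_{\epsilon,\rho}(y)=h(y)$. ☐

This contains [6, Theorem 1]. It also contains [6, Theorem 2], which bounds $h(x_{\epsilon,\rho})-\min_{X_0}h$ by $10\epsilon/9$ for feasible $x_{\epsilon,\rho}$ under convexity and KKT assumptions. By (ii), that difference is zero without either assumption.

## 3. Algorithm

We now recall the method of [6], writing $\tau$ for its stopping tolerance.

**Definition 1.** For $\tau\ge0$, a point $x$ is *$\tau$-feasible* if $g_i(x)\le\tau$ for all $i$.

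> **Algorithm 1** ([6]).
>
> **Step 1.** Select $\epsilon_1>0$, $\rho_1>0$, $0<\gamma<1$ and $\beta>1$. Set $j=1$.
>
> **Step 2.** Find an optimal solution $x_j$ of $(NP_{\epsilon_j,\rho_j})$.
>
> **Step 3.** Stop if $x_j$ is $\tau$-feasible. If it is not, set $\rho_{j+1}=\beta\rho_j$ and $\epsilon_{j+1}=\gamma\epsilon_j$, increase $j$ by one, and return to Step 2.

**Remark 1.** Convergence refers to an infinite sequence of iterates, for which $\epsilon_j\to0$ and $\rho_j\to+\infty$. These two limits are all that we use of the updates. The stopping test and the starting point of the inner solver play no role.

**Theorem 2.** *Under the standing assumptions of Section 1, let $\epsilon_j\to0$ and $\rho_j\to+\infty$ be positive sequences, and let $x_j$ be an optimal solution of $(NP_{\epsilon_j,\rho_j})$ for each $j$. Then every limit point of $\{x_j\}$ is an optimal solution of $(P)$. If $f$ is coercive, then $\{x_j\}$ is bounded.*

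**Proof.** Let $y\in X_0$. Since $F_{\epsilon_j,\rho_j}(x_j)\le F_{\epsilon_j,\rho_j}(y)=h(y)$, Lemma 1 gives

$$
h(x_j)+\rho_j\,v(x_j)\le h(y)+\frac{10\epsilon_j}{9}. \tag{4}
$$

As $v\ge0$, the values $h(x_j)$ are bounded above. If $f$ is coercive, then so is $h$, and $\{x_j\}$ is bounded.

Let $x^*$ be any limit point, and fix $r>0$. For large $j$ we have $\rho_j\ge r$, so (4) holds with $r$ in place of $\rho_j$. Passing to the limit along a subsequence tending to $x^*$, we get

$$
h(x^*)+r\,v(x^*)\le h(y).
$$

Since $r$ can be arbitrarily large, $v(x^*)=0$. Thus $x^*\in X_0$ and $h(x^*)\le h(y)$ for every $y\in X_0$, so $x^*$ solves $(P)$. ☐

**Remark 2.** Theorem 2 gives both conclusions of [6, Theorem 3] under fewer hypotheses. Moreover, when $f$ is coercive, the solvability and boundedness assumptions of [6] hold automatically.

To see this, note that adjacent branches of (2) agree at the breakpoints, with values $0$ and $2\delta/9$. So $F_{\epsilon,\rho}$ is continuous. It is coercive by (3), and hence attains its minimum. The function $h$ also attains its minimum, and for any $y\in X_0$,

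$$
\min_{\mathbb R^n}h-\frac{10\epsilon_j}{9}\le F_{\epsilon_j,\rho_j}(x_j)\le h(y).
$$

Inequality (4) holds for each iterate separately, so it also describes finite runs.

**Corollary 1.** *Suppose that $f\ge c$ on $\mathbb R^n$, that the subproblems are solvable, and that $\tau>0$. Let $y\in X_0$. Then Algorithm 1 stops no later than the first index $j$ with*

$$
\rho_1\beta^{\,j-1}\tau^k\ge h(y)+\frac{10\epsilon_1}{9}. \tag{5}
$$

*Its output $x_J$ is $\tau$-feasible and satisfies $h(x_J)\le\inf_{X_0}h+10\epsilon_J/9$.*

**Proof.** Suppose that the run reaches an index satisfying (5). Since $h\ge0$ and $\epsilon_j\le\epsilon_1$, inequality (4) gives $v(x_j)\le\tau^k$. Hence $x_j$ is $\tau$-feasible and the algorithm stops. For the last assertion, put $j=J$ in (4), discard $\rho_Jv(x_J)$, and take the infimum over feasible $y$. ☐

## 4. Examples

Numerical tests of Algorithm 1 are reported in [6]. The examples here are exact and mark the limits of Theorem 2. In each of them, $k=m=1$ and $c=-1$.

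For $k=1$, the derivative of (2) on its three branches is

$$
0,\qquad \frac{2t^2}{3\delta^2},\qquad 1-\frac13e^{1-t/\delta}.
$$

This derivative is continuous, nonnegative and nondecreasing. Hence $q_{\epsilon,\rho}$ is convex and nondecreasing.

**Example 1** (no iterate need be feasible). Take

$$
\min\ \tfrac13(x-1)^2\quad\text{s.t.}\quad x\le0,
$$

with $\rho_1\ge1$. Put $A=\rho/\delta^2=\rho^3/\epsilon^2$. The function $F_{\epsilon,\rho}$ is strictly convex, and its derivative on $[0,\delta]$ is $\frac23(Ax^2+x-1)$. For $\rho\ge1$, the positive root of this polynomial is less than $A^{-1/2}\le\delta$, so it is the minimizer. Therefore

$$
x_j=\frac{2}{1+\sqrt{1+4\rho_j^3/\epsilon_j^2}}.
$$

Every iterate is infeasible, and the sequence tends to the solution $0$.

**Example 2** (local minimization is not enough). Take

$$
\min\ x^2\quad\text{s.t.}\quad g_1(x)=1+x^2-2x^4\le0,
$$

whose feasible set is $\{|x|\ge1\}$. For $x^2\le\frac12$ we have $g_1(x)\ge g_1(0)$. Thus the infeasible point $0$ is a strict local minimizer of every $F_{\epsilon,\rho}$. Theorem 2 therefore does not extend to arbitrary local minimizers in Step 2.

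**Example 3** (coercivity cannot be omitted from the boundedness statement). For $(s,t)\in\mathbb R^2$, take

$$
\min\ s^2\quad\text{s.t.}\quad s\le0.
$$

Every point $(0,t)$ solves every subproblem. Hence the unbounded sequence $x_j=(0,j)$ satisfies all hypotheses of Theorem 2 except coercivity.

## 5. Conclusions

The convergence theorem of [6] follows from the single inequality (4). For a feasible problem with continuous data and globally solved subproblems, this inequality gives feasibility and optimality of all limit points, and it gives boundedness when $f$ is coercive. The proof uses only two facts about the smoothing function: it vanishes for $t\le0$, and it is at least $\max\{0,t\}^k-10\delta/9$. Both can be seen directly in its definition.
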